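# Two-sample Tests for Convex and Smooth Regions Based on Local Covariance Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to detect that two arbitrary distributions in the unit ball of $\mathbb R^d$ differ on an unknown region, by a small fixed amount and with margin $w$. For convex regions the answer is $w^{-2(d-1)/5}$, up to logarithmic factors. For regions with $\beta$-Hölder boundary it is $w^{-2(d-1)/(2\beta+1)}$, up to constants when $d\ge3$. Finding such a region takes polynomially more samples, at least $w^{-(d-1)/2}$ and $w^{-(d-1)/\beta}$ in order. For departures concentrated along a $k$-dimensional surface, $k$ replaces $d-1$. The optimal tests compare histograms on anisotropic bins, each shaped by the covariance of a few unlabeled points. No density or manifold assumption is made on the data.

## 1 Introduction

We consider testing $\mathcal H_0:p=q$ from $n$ independent samples of each of two distributions on the closed unit ball $\Omega\subset\mathbb R^d$. The dimension $d\ge2$ is fixed, and $p,q$ are arbitrary Borel probability measures. On the line, the Kolmogorov–Smirnov test looks for a half-line on which they differ. In higher dimensions one would like to search over all convex regions, or all regions with a smooth boundary. Gating in flow cytometry is a practical instance of such a search.

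These classes have infinite VC dimension, so a resolution has to be fixed. We ask that $p(A)$ exceed the $q$-mass of the $w$-neighborhood of $A$ by $\varepsilon$, and we study the sample size as $w\to0$. The difficult departures then lie in a thin layer along the boundary of $A$.

Cheng, Cloninger and Coifman [9] proposed to detect departures of this kind with bins that are long along the data and thin across them, the shapes being taken from local covariance matrices. Their theory treats the covariance field as given. It leaves open what such bins achieve when their shapes must be learned, and whether another test can do better. We answer both questions for the classes above. With $k=d-1$ and $\varepsilon$ a small constant, the sample sizes are as follows, logarithms omitted.

| Regions | Test on isotropic bins | Finding the region | Optimal test (this paper) |
|---|---|---|---|
| convex | $w^{-2k/3}$ | $w^{-k/2}$ | $w^{-2k/5}$ |
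| $\beta$-Hölder boundary, $\beta>1$ | $w^{-2k/3}$ | $w^{-k/\beta}$ | $w^{-2k/(2\beta+1)}$ |

The first two columns are the guarantees obtainable from earlier methods. For the last column we prove both an upper bound and a lower bound valid for all tests. Testing thus gains exactly half a derivative over learning.

Section 2 defines the discrepancies and the bins, and Section 3 states the results. Section 4 gives the algorithm and its cost, and Section 5 gives two applications. All proofs are in Appendix A.

### 1.1 Main Idea

Let $p$ and $q$ differ within distance $w$ of a $k$-dimensional surface of smoothness $\beta$. About $n$ cubes of side $\rho=n^{-1/k}$ meet the surface. A few sample points in such a cube locate the surface only to accuracy $\eta=\rho^\beta$, which will be much larger than $w$. So the layer itself cannot be found.

The same points do determine the right *shape* for a bin. Take their covariance ellipsoid, after a polynomial lift if $\beta>2$. The height above the surface varies by $O(\eta)$ on this ellipsoid. It therefore varies by $O(w)$ on any translate of a copy shrunk by the factor $w/\eta$. We tile the cube with such copies. We do not know which of them meet the layer, but over all cubes only
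$$K\approx n(\eta/w)^k=n^{1-\beta}w^{-k}$$
of them matter. A difference carried by $K$ unknown bins can be detected from $K^{2/3}$ samples. Solving $n=K^{2/3}$ gives the rate.

This has to work when the nearby points are degenerate or mostly unrelated to the surface. A convex boundary may also have edges and unbounded curvature, so that cubes are unsuitable. We replace them by ellipsoids adapted to the pooled sample, chosen by a minimax argument so as to suit every convex set.

For the lower bound, $p$ and $q$ occupy alternate parallel copies of a random surface. The labels are then informative only on rare configurations of points. We hide these configurations among decoys, which are atoms common to $p$ and $q$.

### 1.2 Related Work

Kernel maximum mean discrepancy (MMD) tests were developed in [18]. Two-sample rates for manifold data with smooth densities are given in [10, 21]. For arbitrary distributions, the entropy bounds of Dudley and Bronshtein [17, 5] show that scanning over regions succeeds with $O(w^{-k/\beta})$ samples, where $\beta=2$ for convex sets. Applying the discrete tests of [7, 12, 15] to cubes gives $O(w^{-2k/3})$. We know of no better earlier bound for these classes.

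Diakonikolas, Kane and Nikishkin [14] found the rate $K^{4/5}$ for unions of $K$ intervals. Diakonikolas, Kane and Liu [13] found $K^{6/7}$, up to logarithms, for unions of $K$ axis-aligned rectangles, and asked about other shapes, including convex sets. We treat a single region of high complexity whose local orientation is unknown. We use the sparse histogram test of [15]. The device of hiding a signal among heavy common bins appears in [7, 14].

The closest geometric idea is the two-scale variance estimator of Dobriban, Mukherjee, Robins and Wang [16] and of Aronow and Lopatto [1]. It corrects the difference of a close pair of responses by a polynomial fitted on a coarser cell. In that setting every observation follows the regression model, the response coordinate is known, and the design density is bounded above and below. None of this is available here. The interpolating polynomials in our lower bound have close counterparts in [1], including a three-point version that removes logarithms.

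We also use maximum-volume bases [3] and sample compression [19]. Lemma A.2 is a variant of known coverings by Macbeath regions [2], and we prove it with the log-Laplace self-concordance of Bubeck and Eldan [6]. Seeking one partition that suits all regions is in the spirit of [8].

## 2 Discrepancies, Witness Functions and Bins

Write $\nu=p-q$, $m=(p+q)/2$ and $\nu(f)=\int f\,d\nu$. The positive constants $c,C,w_0$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $d$ and $\beta$. Margins and scales are at most the small constant $w_0$.

### 2.1 Discrepancies with a margin

Let $A^w=\{x:\operatorname{dist}(x,A)\le w\}$. For a class $\mathcal A$ of sets, define
$$\operatorname{Disc}_w(p,q;\mathcal A)=\sup_{A\in\mathcal A}\,[\,p(A)-q(A^w)\,].$$

Fix $\beta>1$ and put $L=\lceil\beta\rceil-1$. A map $F:\mathbb R^k\to\mathbb R^{d-k}$ belongs to $\mathcal F_\beta$ if all partial derivatives of its components up to order $L$ are bounded by $1$, and those of order $L$ are $(\beta-L)$-Hölder with constant $1$. We use two classes of regions.

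- $\mathcal C$ consists of the nonempty compact convex subsets of $\Omega$.
- $\mathcal S_\beta$ consists of the sets $\{y\le F(t)\}$, where $F\in\mathcal F_\beta$ and $(t,y)\in\mathbb R^{d-1}\times\mathbb R$ are arbitrary orthonormal coordinates.

### 2.2 Witness functions

A surface is described by a *height function* $\varphi$ and a *tube* $T\subset\Omega$ of scale $\delta$. There are two cases.

- **(S)** Here $1\le k<d$. In some orthonormal coordinates $(t,y)\in\mathbb R^k\times\mathbb R^{d-k}$, we have $\varphi=y-F(t)$ with $F\in\mathcal F_\beta$. The tube is $T=\{|\varphi|\le\delta\}$.
- **(C)** Here $k=d-1$ and $\beta=2$. We have $\varphi=\operatorname{dist}(\cdot,A)$ with $A\in\mathcal C$. The tube is $T=\{\operatorname{dist}(\cdot,\partial A)\le\delta\}$.

A *witness of scale $\delta$* is a function $f:\Omega\to[-1,1]$ which vanishes outside $T$ and satisfies
$$|f(x)-f(x')|\le\frac{|\varphi(x)-\varphi(x')|}{\delta}+\frac{|x-x'|}{\delta^{1/\beta}}.\tag{1}$$
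Let $\operatorname{MMD}_\delta(p,q;k,\beta)$ be the supremum of $\nu(f)$ over all surfaces in case (S) and all their witnesses.

We study three testing problems, each with null hypothesis $p=q$.

- **(P1)** The alternative is $\operatorname{MMD}_w(p,q;k,\beta)\ge\varepsilon$.
- **(P2)** The alternative is $\operatorname{Disc}_w(p,q;\mathcal S_\beta)\ge\varepsilon$. Here $k=d-1$.
- **(P3)** The alternative is $\operatorname{Disc}_w(p,q;\mathcal C)\ge\varepsilon$. Here $k=d-1$ and $\beta=2$.

In each problem, $n^*(w,\varepsilon)$ is the least $n$ for which some randomized test has both error probabilities at most $1/4$.

### 2.3 Local covariance bins

Let $v(x)\in\mathbb R^D$ list the monomials in $x$ of degree at most $L$. For $\beta\le2$ this is $v(x)=(1,x)$. The construction takes finitely many disjoint *cells* $Q\subset\Omega$, parameters $J,\eta,s$, and a *reference set* of $N$ independent points from $m$. A point from $m$ is obtained by choosing one of the two datasets with a fair coin.

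In a cell with at least $J$ reference points, let $z_1,\dots,z_J$ be the first $J$. For each $I\subset\{1,\dots,J\}$ with $|I|\le D$, set
$$\Sigma_{Q,I}=\eta^2\,\mathrm{Id}+\sum_{i\in I}v(z_i)v(z_i)^T,\qquad \Psi_{Q,I}(x)=\Sigma_{Q,I}^{-1/2}v(x).\tag{2}$$
The number of such subsets is $S\le(J+1)^D$. The *bins* of $(Q,I)$ are the preimages in $Q$, under $\Psi_{Q,I}$, of the half-open cubes of the grid $s\mathbb Z^D$.

Each new data point in $Q$ independently chooses $I$ uniformly at random and is recorded in the bin of $(Q,I)$ that contains it. Points in no such cell are recorded in one extra bin. This turns $p,q$ into distributions $\bar p,\bar q$ on a finite set. We write $\|\bar p-\bar q\|_{1,K}$ for the sum of the $K$ largest values of $|\bar p_b-\bar q_b|$.

## 3 Analysis of Testing Power

### 3.1 Assumption on the cells

Fix a scale $\delta$ and a tolerance $\gamma\in(0,1/2)$, and put
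$$\eta=\delta^{2\beta/(2\beta+1)}\ge\delta,\qquad M=\lceil C\gamma^{-1}\eta^{-k/\beta}\rceil.\tag{3}$$
For an ellipsoid $E$, let $\|\cdot\|_E$ be the norm whose unit ball is a translate of $E$. Dilates $aE$ are taken about the center. Given $\kappa\ge1$, we call a cell *flat* for $\varphi$ if it satisfies the following.

**Assumption 1.** The cell $Q$ lies in an ellipsoid $E$ with semi-axes in $[c\eta,C\eta^{1/\beta}]$. On $Q$ we have $\varphi=\Lambda+R$, where $\Lambda$ is a polynomial map of degree at most $L$ with coefficients bounded by $C$, and
$$|R(x)|\le\kappa\eta,\qquad |R(x)-R(x')|\le\kappa\eta\,\|x-x'\|_E .$$

This places no restriction on the data, because suitable cells can always be chosen.

**Proposition 3.1.** *Cells can be chosen without knowledge of the surface so that the following holds for every surface. At most $M$ cells meet $T$, and the part of $T$ outside the flat cells has expected $m$-mass at most $3\gamma$.*

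*In case (S) the cells are grid cubes of side $\eta^{1/\beta}$ intersected with $\Omega$, and $\kappa=C$. In case (C) they are computed from $C\gamma^{-2}M\log(M/\gamma)$ samples of $m$, and $\kappa=C\gamma^{-1}\log(1/\eta)$.*

### 3.2 The binned distributions

Whitening by (2) makes a witness regular and keeps the tube $k$-dimensional. The points $z_i$ need not be in general position.

**Lemma 3.2.** *Let $Q$ be a flat cell from Proposition 3.1, and suppose that $z_i\in Q\cap T$ for all $i\in I$. Write $\Psi=\Psi_{Q,I}$.*

*(1) Every witness satisfies $|f(x)-f(x')|\le C\kappa(\eta/\delta)\,|\Psi(x)-\Psi(x')|$ on $Q$.*

*(2) The set $\{\Psi(x):x\in Q\cap T,\ |\Psi(x)|\le\sqrt D\}$ is covered by $C(\eta/\delta)^k$ balls of radius $\delta/\eta$.*

For $0<\varepsilon\le1$, choose
$$\gamma=\frac{\varepsilon}{250},\quad J=\lceil C\gamma^{-2}\rceil,\quad N=\Big\lceil\frac{JM}{\gamma}\Big\rceil,\quad s=\frac{\gamma\delta}{C\kappa\eta},\quad K=\Big\lceil CM\Big(\frac\eta\delta\Big)^k\Big(\frac\kappa\gamma\Big)^D\Big\rceil.\tag{4}$$

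**Proposition 3.3.** *Suppose that $\nu(f)\ge\varepsilon$ for some witness of scale $\delta$. Then $\|\bar p-\bar q\|_{1,K}>\varepsilon/(2S)$ with probability at least $0.9$ over the cells and the reference set.*

### 3.3 Upper bound on the sample size

The histograms are compared by the following known test.

**Sparse histogram test** [15, Lemma 2.5]. *For two distributions on any finite set, $O(K^{2/3}u^{-4/3}+K^{1/2}u^{-2})$ samples from each suffice to distinguish $\bar p=\bar q$ from $\|\bar p-\bar q\|_{1,K}>u$ with probability at least $2/3$.*

**Theorem 3.4.** *Let $0<\varepsilon\le1$. In (P1) and (P2),*
$$n^*(w,\varepsilon)\le C\varepsilon^{-C}\,w^{-2k/(2\beta+1)}.$$
*In (P3),*
$$n^*(w,\varepsilon)\le C\varepsilon^{-C}\,w^{-2(d-1)/5}\log^C(1/w).$$

### 3.4 Lower bound for all tests

Put $w_*=w$ if $k\ge2$, and $w_*=w\log^{\lfloor\beta\rfloor-1}(1/w)$ if $k=1$.

**Theorem 3.5.** *Let $0<\varepsilon\le2^{-k-8}$. In each of (P1), (P2) and (P3),*
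$$n^*(w,\varepsilon)\ge c\,w_*^{-2k/(2\beta+1)}.$$

For fixed small $\varepsilon$, the two theorems determine the exponent in every dimension. For (P1) and (P2) they match up to constants whenever $k\ge2$ or $\beta<2$.

### 3.5 Comparison with fixed kernels and with learning

**Proposition 3.6.** *The following hold in each of the three problems.*

*(1) Let $\mathsf K$ be a measurable kernel with $|\mathsf K|\le1$, chosen before seeing the data. Some pair with discrepancy at least $2^{-k}$ has $\iint\mathsf K\,d\nu\,d\nu\le Cw_*^k$. For every binning chosen in advance, some such pair has $\|\bar p-\bar q\|_{1,K}\le C(Kw_*^k)^{1/2}$ for all $K$.*

*(2) Let $\hat A$ be any set computed from $n$ samples of each distribution. Some pair with discrepancy at least $1$ has $\mathbb E[p(\hat A)-q(\hat A)]\le Cn\,w^{k/\beta}$.*

By (1), a binning fixed in advance needs about $w^{-k}$ bins to carry a constant difference, whatever their shapes. The learned binning of Proposition 3.3 needs about $w^{-3k/(2\beta+1)}$. By (2), the optimal test rejects long before one can exhibit a region on which $p$ and $q$ differ by a constant.

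## 4 Practical Considerations

**Algorithm 1** (test at scale $\delta$ and separation $\varepsilon$).

1. Set the parameters by (3) and (4), and form the cells of Proposition 3.1.
2. Draw $N$ fresh reference points from $m$, and compute the matrices (2).
3. Record fresh samples of $p$ and $q$ in the bins of Section 2.3.
4. Apply the sparse histogram test with $u=\varepsilon/(2S)$, repeated with a majority vote so that its error is at most $0.1$.

For (P1) we run Algorithm 1 with $\delta=w$. For (P2) and (P3) we run it over the dyadic scales above $w$, as specified in Section A.3.

In case (S), a point is processed by one cell lookup, one $D\times D$ matrix multiplication and one rounding. For fixed $d,\beta,\varepsilon$, the histograms are thus formed in $O(n\log n)$ arithmetic operations. In case (C), Step 1 involves a search over convex sets and a zero-sum game. We do not claim that this step runs in polynomial time.

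## 5 Applications

### 5.1 Anisotropic histograms along an unknown surface

Take $\beta=2$ in case (S). Place reference points $r$ on the surface at mutual distances at least $\sqrt w$. Let $P_r$ be the tangent projection at $r$, and put $\Sigma_r=wP_r+w^2(\mathrm{Id}-P_r)$. Following [9], but with a compactly supported profile, define
$$a(r,x)=\big(1-|\Sigma_r^{-1/2}(x-r)|\big)_+,\qquad h_p(r)=\int a(r,x)\,dp(x).$$
These bins have bounded overlap and lie in $\{|\varphi|\le Cw\}$. For $x,x'$ within $2\sqrt w$ of $r$,
$$|(\mathrm{Id}-P_r)(x-x')|\le|\varphi(x)-\varphi(x')|+C\sqrt w\,|x-x'|.$$
Hence $c\sum_r\pm a(r,\cdot)$ is a witness of scale $Cw$ for every choice of signs. By Theorem 3.4, a constant value of $\sum_r|h_p(r)-h_q(r)|$ is detected from $O(w^{-2k/5})$ samples. The test is given neither the surface nor the covariance field, and the exponent does not involve $d$.

### 5.2 Convex gates and margin classifiers

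Suppose that $p$ and $q$ are the laws of two equally likely classes. The classifier $A$ has margin error
$$\tfrac12\big(1-p(A)\big)+\tfrac12\,q(A^w).$$
So (P3) asks whether the features are independent of the class, or some convex gate has margin error at most $(1-\varepsilon)/2$. For gates in the plane this can be decided from about $w^{-2/5}$ samples, whereas producing a gate with constant advantage requires $cw^{-1/2}$.

## 6 Discussion and Remarks

Bins shaped by local covariance attain the optimal exponent against convex and smooth regions, for arbitrary distributions. We close with the limits of the result.

**The dependence on $\varepsilon$.** It is polynomial but not optimized. Much of it comes from trying all subsets $I$, since most reference points in a cell may be unrelated to the surface.

**Logarithms.** A polylogarithmic gap remains for convex regions, and for curves with $\beta\ge2$.

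**Atoms.** The hard distributions are singular, but this is not essential in (P3). Add independent noise, with a smooth density and norm at most $w/4$, to every observation. The convex set $A^{w/4}$ then keeps the discrepancy at margin $w/2$, and the noise cannot help a test. So the lower bound also holds among distributions with smooth densities.

## A Proofs in Section 3

Besides the sparse histogram test, we use three standard results.

- **Sign patterns** [20]. A family of $N$ real polynomials of bounded degree in $k$ variables realizes $O(N^k)$ sign vectors in $\{-,0,+\}^N$.
- **Log-concave moments** [4]. There is an absolute $C_B\ge1$ such that every centered linear functional $Z$ of a log-concave random vector satisfies $\mathbb E|Z|^3\le C_B(\mathbb EZ^2)^{3/2}$.
- **The VC inequality** [11, Theorem 3.1]. Suppose that a class of sets cuts out at most $\Pi$ subsets of any $N$ points. Then the expected supremum of $|m(W)-m_N(W)|$ over the class is at most $2\sqrt{\log(2\Pi)/N}$, where $m_N$ is the empirical measure.

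### A.1 Proof of Proposition 3.1

*Case (S).* Put $\rho=\eta^{1/\beta}\ge\delta$. Since $F$ is $C$-Lipschitz, $O(\rho^{-k})$ cubes meet $T$. For such a cell $Q$, pick $(t_0,y_0)\in Q$, and let $F_Q$ be the Taylor polynomial of $F$ of degree $L$ at $t_0$. For $|t-t_0|\le\sqrt d\,\rho$,
$$|F-F_Q|\lesssim\eta,\qquad|\nabla(F-F_Q)|\lesssim\eta/\rho.\tag{5}$$
Assumption 1 holds with $\Lambda=y-F_Q(t)$ and with $E$ the ball circumscribed about the cube. ∎

Case (C) needs three lemmas. Put $h=\eta\log(1/\eta)$. For an ellipsoid $E$ with center $x_E$, define
$$\operatorname{gap}(g,E)=\frac1{|4E|}\int_{4E}g\;-\;g(x_E).$$
This quantity is linear in $g$, vanishes for affine $g$, and is nonnegative for convex $g$.

**Lemma A.1.** *(1) Let $g$ be convex on $\mathbb R^j$, let $\Lambda$ be a supporting affine function at $x_E$, and put $u=2^j\operatorname{gap}(g,E)$. Then $0\le g-\Lambda\le u$ on $2E$, and $g-\Lambda$ is $u$-Lipschitz on $E$ for $\|\cdot\|_E$.*

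*(2) The boundary of a nonempty compact convex set in $\mathbb R^d$ lies in $2d$ graphs $y=F(t)$. Here $y=\pm x_i$, the vector $t$ lists the other coordinates, and $F$ is convex and $\sqrt d$-Lipschitz.*

*Proof.* (1) The function $g-\Lambda$ is convex and nonnegative. Its value at $x\in2E$ is at most its mean over the translate of $2E$ centered at $x$. That translate lies in $4E$, so the mean is at most $u$. For $x,x'\in E$, the segment from $x$ to $x'$ extends by one unit of $\|\cdot\|_E$ inside $2E$. Convexity then bounds its slope by $u$.

(2) For each choice of $y$, let $F$ be the supremum of all affine $a$ with $|\nabla a|\le\sqrt d$ such that the set lies in $\{y\ge a(t)\}$. At a boundary point, take an outer normal and its coordinate of largest absolute value. For the corresponding choice of $y$, the supporting half-space has this form. So the point lies on that graph. ∎

**Lemma A.2.** *Let $\psi$ be convex and $C$-Lipschitz on $\mathbb R^k$. The unit ball is covered by $O(\eta^{-k/2})$ ellipsoids $E$, with semi-axes in $[c\eta,\sqrt\eta]$, such that $\psi$ is within $O(h)$ of an affine function on each $12E$.*

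*Proof.* Define the convex, $2$-Lipschitz function $g(u)=\max_{|t|\le2}(\langle t,u\rangle-\psi(t))$, and set
$$\Phi(t)=\frac{|t|^2}{2\eta}+\log\int_{|u|\le C+1}\exp\Big(\frac{\langle t,u\rangle-g(u)}{\eta}\Big)\,du .$$
For $|t|\le2$, the function $u\mapsto\langle t,u\rangle-g(u)$ is $4$-Lipschitz and at most $\psi(t)$. It equals $\psi(t)$ at a subgradient of $\psi$ at $t$. Integrating over the $\eta$-ball about that subgradient for the lower bound, we get
$$\big|\eta\Phi(t)-|t|^2/2-\psi(t)\big|\lesssim h\qquad(|t|\le2).\tag{6}$$

Let $U$ have the log-concave density proportional to the integrand. Then
$$\nabla\Phi(t)=\frac{t+\mathbb EU}{\eta},\qquad H_t:=\nabla^2\Phi(t)=\frac{\mathrm{Id}}{\eta}+\frac{\operatorname{Cov}U}{\eta^2}.$$
The map $\nabla\Phi$ is injective, and it sends $\{|t|\le2\}$ into a ball of radius $C/\eta$. So $\int_{|t|\le2}\det H_t\,dt\lesssim\eta^{-k}$, and Cauchy–Schwarz gives
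$$\int_{|t|\le2}\sqrt{\det H_t}\,dt\lesssim\eta^{-k/2}.\tag{7}$$

Write $H_t[a]=a^TH_ta$. The third derivative of $\Phi$ is $\eta^{-3}$ times the third central moment of $U$. Hölder's inequality and the moment bound give
$$\Big|\frac{d}{d\lambda}H_{t+\lambda a}[b]\Big|\le C_B\,H_{t+\lambda a}[a]^{1/2}\,H_{t+\lambda a}[b].$$
Suppose that $H_t[a]^{1/2}\le1/C_B$. Taking $b=a$ shows that $H_{t+\lambda a}[a]^{-1/2}\ge C_B/2$ for $0\le\lambda\le1$. Taking general $b$ then gives
$$e^{-2}H_t\preceq H_{t+a}\preceq e^2H_t.\tag{8}$$

Let $E_t=\{t+a:H_t[a]^{1/2}\le1/(12C_B)\}$. Its semi-axes lie in the stated range, and $12E_t$ has radius at most $\sqrt\eta$. Choose a maximal set of centers in the unit ball for which the ellipsoids $\frac19E_t$ are disjoint. By (8), each contributes at least $c$ to (7), so there are $O(\eta^{-k/2})$ centers.

For any $t$ in the unit ball, $\frac19E_t$ meets $\frac19E_{t'}$ for some center $t'$. By (8) the two norms differ by a factor of at most $e^2$. Since $1+e^2<9$, we have $t\in E_{t'}$.

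Finally, on $12E_{t'}$ the function $\Phi$ is within $O(1)$ of an affine function by (8), and $|t|^2/2$ is within $\eta$ of one. Now apply (6). ∎

**Lemma A.3.** *Let $\varphi$ be any convex $1$-Lipschitz function on $\mathbb R^d$, and let $A'\in\mathcal C$. The points of $\Omega$ within $\eta$ of $\partial A'$ are covered by $O(\eta^{-k/2})$ ellipsoids $\tilde E$, with semi-axes in $[c\eta,C\sqrt\eta]$, such that $\operatorname{gap}(\varphi,\tilde E)\lesssim h$.*

The function $\varphi$ need not be related to $A'$.

*Proof.* It suffices to cover the set $\{|t|\le1,\ |y-F(t)|\le(1+\sqrt d)\eta\}$ for each graph in Lemma A.1(2). The function $\psi_1(t)=\varphi(t,F(t))+F(t)$ is convex, because $\varphi(t,y)+y$ is convex and nondecreasing in $y$. Apply Lemma A.2 to $\psi_1+F$.

For each resulting $E$, the gaps of $\psi_1$ and $F$ on $3E$ are nonnegative and have sum $O(h)$. By Lemma A.1(1), both functions are within $O(h)$ of their supporting affine functions on $6E$. Let $a$ be that of $F$, and put
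$$\tilde E=\Big\{(t,y):\|t-x_E\|_E^2+\frac{(y-a(t))^2}{(Ch)^2}\le2\Big\}.$$
For large $C$, this ellipsoid contains the required points above $E$. Its semi-axes are as stated because $|\nabla a|\le\sqrt d$.

On $4\tilde E$ we have $t\in6E$ and $|y-F(t)|\lesssim h$. Hence $\varphi(t,y)=\psi_1(t)-F(t)+O(h)$ is within $O(h)$ of an affine function there. ∎

*Proof of Proposition 3.1 in case (C).* Draw $N'=\lceil C\gamma^{-2}M\log(M/\gamma)\rceil$ points from $m$. As long as some $A'\in\mathcal C$ has more than $\gamma N'$ unmarked points within $\eta$ of its boundary, mark those points. This stops after at most $1/\gamma$ rounds.

Call a *list* any sequence of at most $M$ ellipsoids, with semi-axes as in Lemma A.3, which covers the marked points. Let $\mathcal V$ be the set of convex $1$-Lipschitz functions vanishing at the origin. It is convex, and it is compact for locally uniform convergence. Define the cost of a list at $\varphi\in\mathcal V$ as
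$$\frac1{N'}\sum_{z\text{ marked}}\operatorname{gap}(\varphi,E(z)),$$
where $E(z)$ is the first ellipsoid of the list containing $z$. The cost is continuous and linear in $\varphi$.

Apply Lemma A.3 to the set $A'$ of each round. This shows that every $\varphi\in\mathcal V$ has a list of cost less than $Ch$. By compactness, finitely many lists suffice for this. The minimax theorem then gives a distribution on these lists whose expected cost is at most $Ch$ for *every* $\varphi\in\mathcal V$. After adjusting constants, the ellipsoids and the weights can be taken rational, which makes the choice measurable.

Draw a list $E_1,E_2,\dots$ from this distribution. The cells are $Q_i=(\Omega\cap E_i)\setminus\bigcup_{j<i}E_j$.

Now fix $A\in\mathcal C$ and $\varphi=\operatorname{dist}(\cdot,A)$, so that $\varphi-\varphi(0)\in\mathcal V$. Call $Q_i$ good if $\operatorname{gap}(\varphi,E_i)\le Ch/\gamma$. By Lemma A.1(1), good cells are flat with $\kappa=C\gamma^{-1}\log(1/\eta)$.

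Let $W$ be the part of $T$ in no good cell. Since $\delta\le\eta$, it contains at most $\gamma N'$ unmarked points. By Markov's inequality it contains at most $\gamma N'$ marked points in expectation. Thus $\mathbb E\,m_{N'}(W)\le2\gamma$.

The set $W$ is determined by the fixed set $T$, at most $M$ ellipsoids and $M$ bits. By the sign-pattern bound, applied in the parameters of an ellipsoid, such sets cut out at most $(2N')^{CM}$ subsets of $N'$ points. The VC inequality gives $\mathbb E\,m(W)\le3\gamma$. ∎

### A.2 Proofs of Lemma 3.2 and Proposition 3.3

*Proof of Lemma 3.2.* (1) For a polynomial $P=\langle a,v\rangle$, Cauchy–Schwarz gives
$$|P(x)-P(x')|\le\Big(\eta^2|a|^2+\sum_{i\in I}P(z_i)^2\Big)^{1/2}|\Psi(x)-\Psi(x')|.$$
For a component of $\Lambda$, we have $|a|\lesssim1$ and $|P(z_i)|\le\delta+\kappa\eta$. For a component of an affine map taking $E$ to the unit ball, we have $|a|\lesssim1/\eta$ and $|P(z_i)|\le1$. With $u=|\Psi(x)-\Psi(x')|$, it follows that
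$$|\Lambda(x)-\Lambda(x')|\lesssim\kappa\eta u,\qquad\|x-x'\|_E\lesssim u.$$
By Assumption 1, $|\varphi(x)-\varphi(x')|\lesssim\kappa\eta u$ and $|x-x'|\lesssim\eta^{1/\beta}u$. Insert these bounds in (1) and use $(\eta/\delta)^{1/\beta}\le\eta/\delta$.

(2) Put $\omega=\delta/\eta\le1$. Since $\|\Sigma_{Q,I}^{-1/2}\|\le1/\eta$, the map $\Psi$ is $O(1/\eta)$-Lipschitz on bounded sets.

In case (C), $\Psi$ is an affine bijection onto a $d$-dimensional affine space. The set to be covered lies within $O(\omega)$ of the boundary of the convex set $\Psi(A)$ in that space, and inside a bounded ball. By Lemma A.1(2), this boundary lies in $2d$ Lipschitz graphs of dimension $k$. So $O(\omega^{-k})$ balls suffice.

In case (S), use the notation of (5) and write $\Psi(t,F(t))=P(t)+\Theta(t)$. Here $P(t)=\Psi(t,F_Q(t))$ is a polynomial map of degree at most $L^2$, and
$$\Theta=\Sigma_{Q,I}^{-1/2}\int_0^1\partial_yv\big(t,F_Q+\lambda(F-F_Q)\big)\,(F-F_Q)\,d\lambda .$$
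By (5), $|\Theta|\lesssim1$ and $|\nabla\Theta|\lesssim1/\rho$. For $x=(t,y)\in Q\cap T$ we have $\Psi(x)=P(t)+\Theta(t)+O(\omega)$.

If also $|\Psi(x)|\le\sqrt D$, then the point $(P(t),(t-t_0)/\rho)$ lies in a bounded box. The cube of the $\omega$-grid that contains this point is determined by the signs of $O(1/\omega)$ polynomials in $t\in\mathbb R^k$ of bounded degree. So only $O(\omega^{-k})$ cubes occur. Among points $x$ with the same cube, both $P(t)$ and $\Theta(t)$ vary by $O(\omega)$, and hence so does $\Psi(x)$. ∎

*Proof of Proposition 3.3.* Fix the witness $f$, and condition on the cells. We first bound the mass that the bins fail to capture.

For $u\in[0,1]$ we have
$$u\Pr[\mathrm{Bin}(N,u)=j]=\frac{j+1}{N+1}\Pr[\mathrm{Bin}(N+1,u)=j+1].$$
Sum over $j<J$ with $u=m(Q)$. This shows that the cells which meet $T$ and have fewer than $J$ reference points have expected total mass at most $MJ/N\le\gamma$.

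Consider any other flat cell $Q$ meeting $T$. Conditionally on which cell each reference point falls in, $z_1,\dots,z_J$ are independent with law $m(\cdot\mid Q)$. Put
$$B_I=\{x\in Q\cap T:|\Psi_{Q,I}(x)|>\sqrt D\}.$$
Among the vectors $v(z_i)$ with $z_i\in T$, choose a basis of their span that has maximal volume. Let $I_Q$ be its index set, which may be empty. By Cramer's rule, each of these vectors equals $Va$ with $|a_i|\le1$, where $V$ is the matrix of the basis. Since $VV^T\preceq\Sigma_{Q,I_Q}$, none of $z_1,\dots,z_J$ lies in $B_{I_Q}$.

For fixed $I$, the set $B_I$ depends only on $(z_i)_{i\in I}$. The probability that $m(B_I)>\gamma m(Q)$ while $B_I$ contains none of the other points is at most $e^{-\gamma(J-D)}$. A union bound and (4) give
$$\Pr[m(B_{I_Q})>\gamma m(Q)]\le(J+1)^De^{-\gamma(J-D)}\le\gamma.$$
Hence $\mathbb E\,m(B_{I_Q})\le2\gamma m(Q)$.

In each such cell, select the bins of $(Q,I_Q)$ that meet $(Q\cap T)\setminus B_{I_Q}$. The selected bins are disjoint. Let $U$ be their union. Adding the loss in Proposition 3.1 gives $\mathbb E\,m(T\setminus U)\le6\gamma$. So $m(T\setminus U)\le60\gamma$ with probability at least $0.9$.

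A ball of radius $\delta/\eta$ meets $O((\kappa/\gamma)^D)$ cubes of side $s$. By Lemma 3.2(2), at most $K$ bins are therefore selected. By Lemma 3.2(1), $f$ varies by at most $\gamma$ on each of them. Thus
$$\varepsilon\le\nu(f)\le\sum_{b\text{ selected}}|\nu(b)|+2\gamma+2m(T\setminus U).$$
On the event above, the last two terms total at most $122\gamma<\varepsilon/2$. Since $\bar p_b-\bar q_b=\nu(b)/S$, the claim follows. ∎

### A.3 Proof of Theorem 3.4

If $p=q$, then $\bar p=\bar q$. Together with Proposition 3.3, this shows that Algorithm 1 has both errors at most $0.2$. By (3),
$$\eta^{-k/\beta}=\delta^{-2k/(2\beta+1)},\qquad\big(\eta^{-k/\beta}(\eta/\delta)^k\big)^{2/3}=\delta^{-2k/(2\beta+1)}.$$
So the cells, the reference set and the sparse test together use at most
$$C(\kappa/\varepsilon)^C\,\delta^{-2k/(2\beta+1)}\tag{9}$$
samples. Taking $\delta=w$ proves the bound for (P1).

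For (P2) and (P3), choose $A$ with $p(A)-q(A^w)\ge0.9\varepsilon$, and let $\varphi$ be its height function. Put
$$\delta_j=2^jw,\qquad f_j=\min\{1,(1-\varphi/\delta_j)_+\},$$
and let $j_*$ be the last index with $\delta_{j_*}\le w_0$. Since $\mathbf 1_A\le f_0\le\mathbf 1_{A^w}$,
$$0.9\varepsilon\le\nu(f_0)=\sum_{j=1}^{j_*}\nu(f_{j-1}-f_j)+\nu(f_{j_*}).$$
The difference $f_{j-1}-f_j$ is a $(1/\delta_j)$-Lipschitz function of $\varphi$ that vanishes unless $0<\varphi<\delta_j$. So it is a witness of scale $\delta_j$. The function $f_{j_*}$ is $C$-Lipschitz. Either $\nu(f_{j-1}-f_j)\ge\varepsilon/(4j^2)$ for some $j$, or $\nu(f_{j_*})\ge\varepsilon/3$.

For each $j$, run Algorithm 1 with scale $\delta_j$ and separation $\varepsilon/(4j^2)$. Use $O(\log(j+1))$ repetitions to reduce its error to $1/(16j^2)$. If $\nu(f_{j_*})\ge\varepsilon/3$, the histograms on cubes of side $c\varepsilon$ differ by more than $\varepsilon/6$ in $\ell^1$. The sparse test detects this with error $1/8$ from $C\varepsilon^{-C}$ samples.

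Reject if any of these tests rejects. Both errors are at most $1/4$. By (9), the cost of scale $j$ decays geometrically in $j$, apart from a polynomial factor. Summing over $j$ and inserting the values of $\kappa$ gives the stated bounds. ∎

### A.4 Proofs of Theorem 3.5 and Proposition 3.6

Put $b=\lfloor\beta\rfloor$ and $r=k+1$. Choose $0<\tau\le1/4$ with $\beta+2\tau<b+1$, and put $\theta=\beta+\tau-b$. Thus $\theta+\tau<1$.

Let $\chi$ be smooth, equal to $1$ on $\{|t|\le\sqrt k\}$ and supported in $\{|t|\le2\sqrt k\}$. Let $P_{j,e}$ be independent random polynomials of degree at most $b$, whose coefficient vectors have a fixed smooth, compactly supported density $\varrho$. Define
$$G(t)=\sum_{j\ge0}2^{-j(\beta+\tau)}\sum_{e\in2^{-j}\mathbb Z^k\cap[0,1]^k}(\chi P_{j,e})\big(2^j(t-e)\big).$$
The terms of level $j$ have bounded overlap, so their sum has $\beta$-Hölder norm $O(2^{-j\tau})$. Hence $G$ has bounded $\beta$-Hölder norm. It is supported in a fixed cube.

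For $0<\zeta\le1/2$, a *signal cell* produces a Poisson$(1)$ number of points
$$(t_i,\ G(t_i)+\zeta\xi_i)\quad\text{with labels}\quad\sigma_i=(-1)^{\xi_i}.$$
Here the $t_i$ are uniform on $[0,1]^k$, the $\xi_i$ are $\mathrm{Bin}(r,1/2)$, and all are independent. Let $Z$ be the unlabeled configuration, $|Z|$ its size and $\mu$ its law. Let $\Delta(Z)^2$ be the $\chi^2$-divergence of the conditional law of the labels from independent fair signs. By Parseval's identity,
$$\Delta(Z)^2=\sum_{B\ne\emptyset}\Big(\mathbb E\Big[\prod_{i\in B}\sigma_i\,\Big|\,Z\Big]\Big)^2,\tag{10}$$
where $B$ ranges over subsets of the points.

**Lemma A.4.** *We have $\mathbb E[(1+|Z|)e^{|Z|}\Delta(Z)]\le\mathcal I$, where $\mathcal I=C\zeta^k$ if $k\ge2$, and $\mathcal I=C\zeta\log^{b-1}(1/\zeta)$ if $k=1$.*

*Proof.* Condition on $|Z|=n$ and fix a nonempty $B$. Give one of its points the index $0$. Add $b+1$ auxiliary independent uniform locations to the other $n-1$ locations, and order all of them as $t_1,t_2,\dots$ by distance from $t_0$. Put $u_i=|t_i-t_0|/\sqrt k\le1$.

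*Step 1: a perturbation seen only at $t_0$.* Let $j$ be the least integer with $4\cdot2^{-j}\le u_{b+1}$, so that $2^{-j}\asymp u_{b+1}$. Take a level-$j$ grid point $e$ within $\sqrt k\,2^{-j}$ of $t_0$. The cutoff $\chi(2^j(t-e))$ equals $1$ at $t_0$ and vanishes at $t_i$ for $i>b$. The polynomial
$$\prod_{i\le b}2^j\Big\langle t-t_i,\frac{t_0-t_i}{|t_0-t_i|}\Big\rangle$$
vanishes at $t_1,\dots,t_b$ and has bounded coefficients in the variable $2^j(t-e)$. Its value at $t_0$ is at least $\prod_{i\le b}(u_i/u_{b+1})$.

Let $\mathbf a$ be the coefficient vector of $P_{j,e}$. We have found a vector $\mathbf v$, depending only on the locations, such that adding $\mathbf v$ to $\mathbf a$ raises $G(t_0)$ by $1$ and changes no other $G(t_i)$. It satisfies $|\mathbf v|\lesssim1/\Gamma$, where
$$\Gamma=u_1\cdots u_b\,u_{b+1}^{\theta}.\tag{11}$$

If $k\ge2$ and $b\ge2$, we improve this. Let $\alpha$ be the angle at $t_0$ between $t_1$ and $t_2$. The line through $t_1$ and $t_2$ is at distance at least $\frac12u_1\sin\alpha$ from $t_0$. We may replace the first two factors by a single affine factor that vanishes on this line. Up to a constant, this replaces $u_2/u_{b+1}$ by $\sin\alpha$. The larger of these two numbers is at least $(u_2/u_{b+1})^{1-\tau}(\sin\alpha)^\tau$. So in this case we may take
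$$\Gamma=u_1u_2^{1-\tau}(\sin\alpha)^\tau\,u_3\cdots u_b\,u_{b+1}^{\theta+\tau}.\tag{12}$$

*Step 2: cancellation.* Condition on the locations, on all $\xi_i$ except $\xi_0$, and on all coefficient vectors except $\mathbf a$. Then $Z$ is a function of $\mathbf a+\zeta\xi_0\mathbf v$, and the other labels are fixed. Moreover,
$$\mathbb E\big|\mathbb E[\sigma_0\mid\mathbf a+\zeta\xi_0\mathbf v]\big|=2^{-r}\int\Big|\sum_{i=0}^r(-1)^i\binom ri\varrho(x-i\zeta\mathbf v)\Big|\,dx\lesssim(\zeta|\mathbf v|)^r,$$
because the sum is an $r$-th difference of $\varrho$. By Jensen's inequality,
$$\mathbb E\Big|\mathbb E\Big[\prod_{i\in B}\sigma_i\,\Big|\,Z\Big]\Big|\lesssim\mathbb E\min\{1,(\zeta/\Gamma)^r\}.\tag{13}$$

*Step 3: small values of $\Gamma$.* We bound $\Pr[\Gamma\le x]$ for $0<x\le1$ by a union bound over the at most $(n+b)^{b+1}$ choices of the nearest neighbors. For each choice, we integrate first over $t_1$, in polar coordinates about $t_0$.

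- If $b=1$, this gives $Cx^ku_2^{-k\theta}$, which is integrable over $t_2$ because $\theta<1$.
- If $k=1$, the event $u_1\le x$ contributes $O(x)$. Otherwise all $u_i$ exceed $x$, and the integral of $Cx(u_2\cdots u_b)^{-1}u_{b+1}^{-\theta}$ is $O(x\log^{b-1}(e/x))$.
- If $k,b\ge2$, we use (12). The angular integral of $(\sin\alpha)^{-\tau k}$ is finite because $\tau k<k-1$. Each of $u_3,\dots,u_b\in[u_2,1]$ contributes $O(\log(e/u_2))$. The remaining factors $u_2^{\tau k-1}\log^{b-2}(e/u_2)$ and $u_{b+1}^{k(1-\theta-\tau)-1}$ are integrable. The result is $O(x^k)$.

Since $r>k$, summing over dyadic ranges of $\Gamma$ bounds (13) by $C(n+b)^{b+1}\zeta^k$, with the extra factor $\log^{b-1}(1/\zeta)$ when $k=1$. By (10), $\Delta$ is at most the sum of the $2^n-1$ absolute conditional expectations. Averaging over the Poisson variable $n$ completes the proof. ∎

*Proof of Theorem 3.5.*

*One cell.* Let $\mu'$ be the measure $\mathcal I^{-1}e^{|Z|}\Delta(Z)\,\mu(dZ)$, completed to a probability measure by an atom at the empty configuration. Lemma A.4 shows that this is possible and that $\int|Z|\,d\mu'\le1$.

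A *decoy cell* draws $Z$ from $\mu'$. It then draws $G$ from the conditional law of $G$ given $Z$ in a signal cell. Thus the points of $Z$ lie on the graphs $G+\zeta i$, $0\le i\le r$. Each point of $Z$ is observed an independent Poisson$(1)$ number of times, with fair labels.

A cell is a signal or a decoy with probability $1/2$ each. This describes the alternative. The null hypothesis is the same, except that signal cells also receive fair labels.

The observed unlabeled configuration has the same law $\mathsf P$ under both hypotheses. A decoy shows each of its atoms exactly once with probability $e^{-|Z|}$. Therefore
$$\mathsf P(dZ)\ge\frac{\Delta(Z)}{2\mathcal I}\,\mu(dZ).$$
Let $\pi=\frac12\,d\mu/d\mathsf P$ be the posterior probability of a signal. The inequality says that $\pi\Delta\le\mathcal I$ almost surely. Under the alternative, the labels have the signal law with probability $\pi$ and are fair otherwise. So the $\chi^2$-divergence for one cell is
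$$\int\pi^2\Delta^2\,d\mathsf P\le\mathcal I^2.\tag{14}$$

*Many cells.* Take $\ell^k$ independent cells, with functions $G_l$, and put $\rho=c_1/\ell$. For small $c_1$, we can choose points $t^{(l)}$ so that the functions $G_l((t-t^{(l)})/\rho)$ are supported in disjoint cubes inside $\{|t|\le1/8\}$. Define
$$F(t)=F_0(t)+c_2\rho^\beta\sum_lG_l\big((t-t^{(l)})/\rho\big),$$
where $F_0=0$ in (P1) and (P2), and $F_0=-|t|^2$ in (P3). For small $c_2$, the function $F$ is $1$-Lipschitz and belongs to $\mathcal F_\beta$ in the first two problems. In the third, it is concave, and it is $1$-Lipschitz on $\{|t|\le1/8\}$.

Send a point $(t,y)$ of cell $l$ to $(t',F_0(t')+c_2\rho^\beta y)$, where $t'=t^{(l)}+\rho t$. Set any remaining coordinates to zero. Take $\zeta=3w/(c_2\rho^\beta)$. All observations then lie in $\Omega$, on the layers $y=F(t)+3wi$ with $0\le i\le r$.

Choose $\ell=\lfloor c_3w_*^{-2/(2\beta+1)}\rfloor$. For small $w$ we have $w\le\zeta\le1/2$, and
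$$\ell^k\mathcal I^2\lesssim(w_*^2\ell^{2\beta+1})^k.$$
By (14), the total $\chi^2$-divergence is at most $(1+\mathcal I^2)^{\ell^k}-1$. For small $c_3$, the two hypotheses are therefore within $0.1$ in total variation.

*Separation.* Given the cell types, the $G_l$ and the atoms, the points with labels $+$ and $-$ form independent Poisson processes of equal total intensity $\lambda/2$. Let $p$ and $q$ be their normalized intensities. Under the null hypothesis, $p=q$.

We have $\mathbb E\lambda\le\ell^k$. So for small $w$, with probability at least $0.95$, all of the following hold:

- $\lambda\le40\ell^k$;
- at least $\ell^k/4$ cells are signals;
- each process has at least $\ell^k/10$ points.

Take $A=\{y\le F(t)\}$ in (P2), and $A=\{|t|\le1/8,\ -1/2\le y\le F(t)\}$ in (P3). Then $A$ contains all observations on layer $0$. Since $F$ is $1$-Lipschitz, $A^w$ contains no observation on any other layer. In (P1), the witness $(1-|\varphi|/w)_+$ likewise equals $1$ on layer $0$ and vanishes on the others.

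Under the alternative, each signal cell puts intensity $2^{-r}$ on layer $0$, all with label $+$. The decoys contribute equally to both labels. The discrepancy is therefore at least
$$\frac{2^{-r}\ell^k/4}{20\,\ell^k}\ge2^{-k-8}.$$

Suppose that a test with $n\le\ell^k/10$ had both errors at most $1/4$. Apply it to $n$ randomly chosen points of each process. It would distinguish our two hypotheses with errors summing to at most $0.6$. This contradicts the total variation bound, so $n^*>\ell^k/10$. ∎

*Proof of Proposition 3.6.* (1) Use a single signal cell with $\ell=1$, so that $\zeta\asymp w$. For every $G$, the discrepancy is at least $2^{1-r}=2^{-k}$. Averaging over $G$ and applying Lemma A.4,
$$\mathbb E\iint\mathsf K\,d\nu\,d\nu=4\,\mathbb E\big[\mathsf K(x_1,x_2)\sigma_1\sigma_2\bigm||Z|=2\big]\le4\,\mathbb E\big[\Delta\bigm||Z|=2\big]\lesssim w_*^k.$$
So the bound holds for some $G$. For a binning, let $\mathsf K(x,x')$ be the probability that $x$ and $x'$ are recorded in the same bin. Then $\iint\mathsf K\,d\nu\,d\nu=\|\bar p-\bar q\|_2^2$, and Cauchy–Schwarz gives the claim.

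(2) Choose $2B\asymp w^{-k/\beta}$ points on the graph of $F_0$ over $\{|t|\le1/8\}$, with $t$-coordinates at mutual distances at least $Cw^{1/\beta}$. Group them into $B$ pairs. In each pair, a fair coin assigns one point to $p$ and the other to $q$, each with mass $1/B$.

Subtract from $F_0$ disjoint smooth bumps of height $3w$ centered at the points of $q$. For large $C$, the resulting function $F$ has the regularity and concavity properties used above. The points of $p$ lie on its layer $0$ and those of $q$ on its layer $1$. So the discrepancy is at least $1$.

The samples meet at most $2n$ pairs. The coins of the other pairs remain fair given the samples, so those pairs contribute zero to $\mathbb E[p(\hat A)-q(\hat A)]$. This expectation is thus at most $2n/B$ on average over the coins, and hence for some choice of them. ∎
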